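\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\vt}{\vartheta}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\title{Sharp local conditions on the loss for root-$n$ consistency\\ and efficiency of Bayes estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
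\maketitle

\begin{abstract}
Requadt, Li and Munk derived limit laws for Bayes estimators whose loss is locally comparable to a power of the Euclidean distance. We determine how far this hypothesis can be relaxed. Let $g$ be bounded, continuous, nondecreasing and zero only at the origin. Bayes estimators under the loss $g(\norm{t-\vt})$ are $\sqrt n$-consistent in every model satisfying the Bernstein--von Mises conditions if and only if $g$ is doubling and reverse doubling at zero, and they are then efficient. Sufficiency extends to losses that are not translation invariant. For every other $g$ we construct a one-parameter model in which $\sqrt n$-consistency fails at almost every parameter. For models with a smooth likelihood and a locally Lipschitz prior we obtain a second, much weaker, necessary and sufficient condition. In particular, $g(r)=\exp(-r^{-\alpha})$ gives efficiency in all such models exactly when $\alpha<2$. If the smallest eigenvalue of the Fisher information is simple, we find an explicit asymptotic bias at $\alpha=2$ and a deterministic limit at rate $n^{-2/(2+\alpha)}$ for $\alpha>2$.
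\end{abstract}

\section{Introduction}

The Bernstein--von Mises (BvM) theorem says that the posterior in a regular parametric model is close in total variation to a normal law centered at an efficient estimator. One expects a minimizer $\hat\theta_n$ of the posterior risk to be efficient as well. This requires some hypothesis on the loss $\ell$, because the loss stays fixed while the posterior shrinks. We ask what the right hypothesis is.

The classical theory treats powers of the distance and related translation-invariant losses \citep{BY69,IH73}; see \citet{BM98} for misspecified models. \citet{RLM25} dispense with translation invariance and assume about the model only the conditions of the BvM theorem. Their main theorem obtains $\sqrt n$-consistency from the locally polynomial condition
\begin{equation}\label{e:poly}
c_1\norm{t-\vt}^p\le \ell(t,\vt)\le c_2\norm{t-\vt}^p\qquad\text{for $t,\vt$ near the true value }\vt_0,
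\end{equation}
together with growth and moment conditions. They observe that \eqref{e:poly} excludes $\abs{t-\vt}\log(1/\abs{t-\vt})$, and suggest that a slowly varying factor might be allowed. The other closely related work is \citet[Section~5]{Bir15}. He gives non-asymptotic bounds for Bayes estimators whose loss is a function $w$ of the Hellinger distance, assuming that $x^\delta w(z)\le w(xz)\le a e^{Bx^2}w(z)$ for $2\le x\le 1/z$. More recently, \citet{Erm26} studied moderate deviations of Bayes estimators under a fixed loss, and \citet{Yan26} derived second-order expansions for smooth losses with a positive definite Hessian. All these conditions are sufficient ones. We are not aware of earlier necessary conditions.

To see what is at stake, consider a loss $g(\norm{t-\vt})$ with $g$ nondecreasing. If the posterior were exactly normal, its center would minimize the risk for every such $g$ \citep{And55}. Any restriction on $g$ must therefore come from the error in the BvM theorem. A loss that is very flat at zero magnifies this error at distances much larger than $n^{-1/2}$. A loss that is very steep at zero magnifies it at distances much smaller than $n^{-1/2}$. The first effect occurs in textbook models. For exponential observations with rate $\vt_0$, a Gamma prior and the bounded, symmetric, infinitely differentiable loss $\exp\{-(t-\vt)^{-2}\}$, we show in Section~\ref{ss:exp} that
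\[
n^{1/2}(\hat\theta_n-\vt_0)\stackrel{D}{\to}\mathcal N\bigl(\sqrt2/3,\ \vt_0^2\bigr).
\]

Call $g$ a \emph{gauge} if it is bounded, continuous, nondecreasing and vanishes exactly at zero. The paper makes three contributions.
\begin{enumerate}[label=(\roman*)]
\item We find the sharp form of \eqref{e:poly}. Local bounds $g_1(\norm{t-\vt})\le\ell(t,\vt)\le g_2(\norm{t-\vt})$ by gauges, for an integrable loss, upgrade consistency to $\sqrt n$-consistency in all BvM models if and only if $g_1$ is doubling and reverse doubling and $g_2/g_1$ is bounded. For the loss $g(\norm{t-\vt})$, the same two properties of $g$ characterize efficiency in all BvM models (Corollary~\ref{c:iff}). Up to constants these properties are Birg\'e's condition, and the main novelty is their necessity (Theorem~\ref{t:nec}). The counterexamples have one parameter and fail at almost every value of it, along a subsequence of sample sizes.
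\item We find the sharp condition on a gauge for models with a smooth likelihood and a locally Lipschitz prior (Theorem~\ref{t:smooth}). The loss $g(\norm{t-\vt})$ gives efficiency in all of them if and only if $r^2\log\int_0^r s\diff g(s)\to0$ as $r\to0$. It gives $\sqrt n$-consistency in all of them if and only if this quantity stays bounded.
\item We describe what happens for gauges such as $\exp(-r^{-\alpha})$. In smooth models whose Fisher information has a simple smallest eigenvalue, we compute the leading term of the difference between the Bayes and maximum likelihood estimators (Theorem~\ref{t:limit}). Under the BvM conditions alone, the worst-case rate is exactly $n^{-1/(2+\alpha)}$ (Section~\ref{ss:gamma}).
\end{enumerate}

\emph{Organization of the paper.} Section~\ref{s:frame} fixes the setting and gives a rate valid for every gauge. Section~\ref{s:bvm} treats models satisfying the BvM conditions, and Section~\ref{s:smooth} treats smooth models. Examples follow in Section~\ref{s:ex} and open questions in Section~\ref{s:disc}. The proofs are in the supplement.

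\emph{Notation.} We write $\norm\cdot$ for the Euclidean norm and $B_r(x)$ for the closed ball in $\R^d$ with center $x$ and radius $r$. The symbols $\Prob$, $\E$, $o_P$, $O_P$ and $\stackrel{D}{\to}$ refer to i.i.d.\ sampling from $P_{\vt_0}$. ``With high probability'' means with probability tending to one. The relation $\lesssim$ hides a constant factor.

\section{Framework and preparatory results}\label{s:frame}

Let $\{P_\vt:\vt\in\Theta\}$, $\Theta\subseteq\R^d$, be a dominated family with jointly measurable densities $p_\vt$, and let $\Pi$ be a prior on $\Theta$. The data $X_1,\dots,X_n$ are i.i.d.\ from $P_{\vt_0}$, where $\vt_0$ is an interior point of $\Theta$. We assume that their law is absolutely continuous with respect to the Bayesian marginal, and denote the posterior by $\Pi_n$.

A \emph{loss} is a measurable map $\ell:\Theta^2\to[0,\infty)$ that vanishes exactly on the diagonal. A \emph{Bayes estimator} $\hat\theta_n$ is a measurable minimizer over $\Theta$ of
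\[
R_n(t)=\int_\Theta\ell(t,\vt)\diff\Pi_n(\vt).
\]
Our statements apply to every such minimizer. One exists in each of our counterexamples.

\subsection{The Bernstein--von Mises conditions}

\begin{assumption}[BvM conditions]\label{a:bvm}
The model is differentiable in quadratic mean at $\vt_0$, with score $\ell'_{\vt_0}$ and nonsingular Fisher information $I=I_{\vt_0}$. For each $\varepsilon>0$ there are uniformly consistent tests of $\vt_0$ against $\{\vt:\norm{\vt-\vt_0}\ge\varepsilon\}$. The prior has a Lebesgue density $\pi$ that is continuous near $\vt_0$ and positive at $\vt_0$.
\end{assumption}

These are the conditions on the model used by \citet{RLM25}. Put $\Delta_n=I^{-1}n^{-1/2}\sum_i\ell'_{\vt_0}(X_i)$.

\begin{theorem}[{\citealp[Theorem~10.1 and Lemma~10.3]{vdV98}}]\label{t:bvm}
Under Assumption~\ref{a:bvm}, the total variation distance between the posterior law of $h=n^{1/2}(\vt-\vt_0)$ and $\mathcal N_d(\Delta_n,I^{-1})$ is $o_P(1)$. Moreover, for every $M_n\to\infty$ there are tests $\phi_n$ and $c>0$ such that $\E\phi_n\to0$ and, for large $n$,
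\[
\E_{P_\vt^n}(1-\phi_n)\le e^{-cn\min(\norm{\vt-\vt_0}^2,1)}\qquad\text{whenever }\norm{\vt-\vt_0}\ge M_nn^{-1/2}.
\]
\end{theorem}

We call $\hat\theta_n$ \emph{$\sqrt n$-consistent} if $n^{1/2}(\hat\theta_n-\vt_0)=O_P(1)$, and \emph{efficient} if this sequence converges weakly to $\mathcal N_d(0,I^{-1})$.

\subsection{Gauges and a universal rate}

\begin{definition}[Gauge]
A \emph{gauge} is a bounded, continuous, nondecreasing function $g:[0,\infty)\to[0,\infty)$ with $g(r)=0$ if and only if $r=0$. A \emph{$g$-Bayes estimator} is a Bayes estimator under the loss $g(\norm{t-\vt})$.
\end{definition}

When a gauge is specified only near zero, it is understood to be continued as a constant. For a gauge $g$, define a function $G$ and radii $r_n>0$ by
\begin{equation}\label{e:G}
G(r)=\frac1{\sup g}\int_0^r s\diff g(s),\qquad G(r_n)=e^{-nr_n^2}.
\end{equation}
The function $G$ is continuous and nondecreasing, with $0<G(r)\le r$ for $r>0$. Hence $r_n$ is uniquely defined, and
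\begin{equation}\label{e:rn}
r_n\to0,\qquad r_n\ge e^{-nr_n^2},\qquad nr_n^2\to\infty .
\end{equation}

\begin{proposition}[Universal rate]\label{p:rate}
Let Assumption~\ref{a:bvm} hold and let $g$ be any gauge. There is a constant $C$ such that every $g$-Bayes estimator satisfies $\norm{\hat\theta_n-\vt_0}\le Cr_n$ with high probability. In particular, it is consistent.
\end{proposition}

\section{The sharp form of the locally polynomial condition}\label{s:bvm}

\begin{definition}[Polynomial type]
A gauge $g$ is \emph{doubling} if $\limsup_{r\to0}g(2r)/g(r)<\infty$. It is \emph{reverse doubling} if $\liminf_{r\to0}g(\lambda r)/g(r)>1$ for some $\lambda>1$. It is of \emph{polynomial type} if it has both properties.
\end{definition}

By iteration, $g$ is of polynomial type if and only if there are $a,b,C,r_0>0$ with
\begin{equation}\label{e:potter}
C^{-1}\lambda^a\le \frac{g(\lambda r)}{g(r)}\le C\lambda^b\qquad\text{for }\lambda\ge1,\ 0<r\le r_0/\lambda .
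\end{equation}
The upper bound needs only doubling, and it holds for all $r>0$ because $g$ is bounded. In the language of \citet[Chapter~2]{BGT87}, both Matuszewska indices of $g$ at zero are positive and finite.

\begin{theorem}[Sufficiency]\label{t:suff}
Let Assumption~\ref{a:bvm} hold and let $g$ be a gauge of polynomial type. Let $\ell$ be a loss such that, for some $\delta>0$ with $B_\delta(\vt_0)\subseteq\Theta$,
\begin{equation}\label{e:int}
\int_\Theta\sup_{t\in B_\delta(\vt_0)}\ell(t,\vt)\diff\Pi(\vt)<\infty ,
\end{equation}
and let $\hat\theta_n$ be a consistent Bayes estimator under $\ell$.
\begin{enumerate}[label=(\roman*)]
\item If $c_1g(\norm{t-\vt})\le\ell(t,\vt)\le c_2g(\norm{t-\vt})$ on $B_\delta(\vt_0)^2$ for some $c_1,c_2>0$, then $\hat\theta_n$ is $\sqrt n$-consistent.
\item Suppose that $\ell(t,\vt)=g(\rho(t,\vt))$ on $B_\delta(\vt_0)^2$, where $\rho(t,\vt)/N(t-\vt)\to1$ for some norm $N$ as $t,\vt\to\vt_0$ with $t\ne\vt$. Then $n^{1/2}(\hat\theta_n-\vt_0)=\Delta_n+o_P(1)$, so $\hat\theta_n$ is efficient.
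\end{enumerate}
\end{theorem}

Here $\ell$ need not be bounded or translation invariant. Part~(i) supplies the tightness required by the argmax theorem \citep[Corollary~5.58]{vdV98}. Thus Theorem~2 of \citet{RLM25} remains true with $g(r)$ in place of $r^p$ and $1/g(n^{-1/2})$ in place of $n^{p/2}$, and without its exponential growth and prior moment conditions. Part~(ii) applies, for instance, when $\rho^2$ is a locally quadratic loss in their sense. It does not require the rescaled losses to converge.

The next theorem shows that no further gauge can be added.

\begin{theorem}[Necessity]\label{t:nec}
Let $g$ be a gauge that is not of polynomial type. There are a model with $\Theta=[0,1]$ and the uniform prior, and sample sizes $n_k\to\infty$, with the following property. For Lebesgue-almost every $\vt_0$, Assumption~\ref{a:bvm} holds and every $g$-Bayes estimator satisfies
\[
n_k^{1/2}\abs{\hat\theta_{n_k}-\vt_0}\to\infty\quad\text{in probability}.
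\]
If $g$ is not doubling, the model can be taken to be a location family with finite Fisher information, and the conclusion holds at every $\vt_0\in(0,1)$.
\end{theorem}

The two properties fail for different reasons. Without doubling, the risk is at times dominated by the posterior tails, and in a suitable location family one of the two tails is absent. Without reverse doubling, $g$ is almost constant over long ranges of scales, and a posterior spike of vanishing mass can attract the estimator. Neither feature is visible in total variation.

\begin{corollary}[Characterization]\label{c:iff}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For a gauge $g$, the following are equivalent: $g$ is of polynomial type; $g$-Bayes estimators are $\sqrt n$-consistent whenever Assumption~\ref{a:bvm} holds; they are efficient whenever Assumption~\ref{a:bvm} holds.
\item For gauges $g_1\le g_2$, the following are equivalent.
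\begin{enumerate}[label=(\alph*)]
\item Whenever Assumption~\ref{a:bvm} and \eqref{e:int} hold and $g_1(\norm{t-\vt})\le\ell(t,\vt)\le g_2(\norm{t-\vt})$ for $t,\vt$ near $\vt_0$, every consistent Bayes estimator is $\sqrt n$-consistent.
\item $g_1$ is of polynomial type and $g_2/g_1$ is bounded.
\end{enumerate}
\end{enumerate}
\end{corollary}

\section{Asymptotic efficiency in smooth models}\label{s:smooth}

The models of Theorem~\ref{t:nec} are tailored to $g$ and have little smoothness. We now impose conditions of Cram\'er type.

\begin{assumption}[Smooth model]\label{a:smooth}
Assumption~\ref{a:bvm} holds. On some ball around $\vt_0$, the prior density is Lipschitz and $\vt\mapsto\log p_\vt(x)$ is three times continuously differentiable for $P_{\vt_0}$-almost every $x$. Its derivatives of orders one to three are bounded on this ball by a function in $L^2(P_{\vt_0})$.
\end{assumption}

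The Kullback--Leibler divergence $\vt\mapsto\mathrm{KL}(P_{\vt_0}\mid P_\vt)$ is then three times continuously differentiable near $\vt_0$. Its Hessian at $\vt_0$ is $I$, as one sees by comparing the Taylor expansion of the log-likelihood with local asymptotic normality. Let $T[\cdot,\cdot,\cdot]$ be its third derivative at $\vt_0$. Let $\tilde\theta_n$ be the consistent root of the likelihood equation. It satisfies $n^{1/2}(\tilde\theta_n-\vt_0)=\Delta_n+o_P(1)$ \citep[Theorems~5.41 and~5.42]{vdV98}. For a gauge $g$, put
\[
\kappa(g)=\limsup_{r\to0}\,r^2\log\frac1{G(r)}\in[0,\infty].
\]

\begin{theorem}[Smooth models]\label{t:smooth}
Let $g$ be any gauge and let $\hat\theta_n$ be a $g$-Bayes estimator.
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{a:smooth} there is a constant $C$ such that $\norm{\hat\theta_n-\tilde\theta_n}\le Cr_n^2$ with high probability.
\item Let $P_\vt$ be the exponential law with rate $\vt\in(0,\infty)$, let $\Pi$ be a Gamma law, and suppose that $\kappa(g)>0$. For every $\vt_0>0$ there are $n_k\to\infty$ such that
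\[
\Prob\bigl(n_k^{1/2}(\hat\theta_{n_k}-\tilde\theta_{n_k})>c\bigr)\to1\qquad\text{for every }c<\kappa(g)^{1/2}/32 .
\]
\end{enumerate}
Consequently, $g$-Bayes estimators are efficient whenever Assumption~\ref{a:smooth} holds if and only if $\kappa(g)=0$. They are $\sqrt n$-consistent whenever Assumption~\ref{a:smooth} holds if and only if $\kappa(g)<\infty$.
\end{theorem}

Informally, the risk is determined by the posterior within distance of order $r_n$ from its mode. At that distance, skewness displaces the centers of its level sets by order $r_n^2$. For sufficiently regular flat gauges the displacement can be computed.

\begin{theorem}[Limit laws for flat losses]\label{t:limit}
Let Assumption~\ref{a:smooth} hold. Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $I$ with eigenvalues $\lambda_1\le\dots\le\lambda_d$, and suppose that $\lambda_1$ is simple. Let $g$ be a gauge with $r^\alpha\log g(r)\to-\beta$ as $r\to0$, where $\alpha,\beta>0$. Put
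\[
s_n=\Bigl(\frac{\alpha\beta}{\lambda_1n}\Bigr)^{1/(2+\alpha)},\qquad
v=-\frac{T[e_1,e_1,e_1]}{6\lambda_1}\,e_1-\sum_{j=2}^d\frac{T[e_1,e_1,e_j]}{2\lambda_j}\,e_j .
\]
Then every $g$-Bayes estimator satisfies $\hat\theta_n=\tilde\theta_n+s_n^2\,(v+o_P(1))$. In particular, it is efficient if $\alpha<2$, while
\begin{align*}
n^{1/2}(\hat\theta_n-\vt_0)&\stackrel{D}{\to}\mathcal N_d\bigl((2\beta/\lambda_1)^{1/2}v,\ I^{-1}\bigr)&&\text{if }\alpha=2,\\
n^{2/(2+\alpha)}(\hat\theta_n-\vt_0)&=(\alpha\beta/\lambda_1)^{2/(2+\alpha)}v+o_P(1)&&\text{if }\alpha>2.
\end{align*}
\end{theorem}

The vector $v$ does not depend on the prior, so no other fixed prior allowed by Assumption~\ref{a:smooth} removes the bias.

\section{Examples}\label{s:ex}

\subsection{Slowly varying factors}

A gauge $r^pL(r)$ with $p>0$ and $L$ slowly varying at zero is of polynomial type. So the extension proposed by \citet{RLM25} is valid. Their example $\abs{t-\vt}\log(1/\abs{t-\vt})$ on $[0,1)$ gives a consistent estimator by their Proposition~2, and hence an efficient one by Theorem~\ref{t:suff}(ii).

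The slowly varying factors in the two bounds must, however, be comparable. By Corollary~\ref{c:iff}(ii), even the bounds
\[
\norm{t-\vt}^2\le\ell(t,\vt)\le\norm{t-\vt}^2\log\log(1/\norm{t-\vt})
\]
do not guarantee $\sqrt n$-consistency. The exponent $p=0$ is excluded too. The gauge $1/\log(1/r)$ is not reverse doubling, so it fails in some BvM model. It has $\kappa(g)=0$, so it gives efficiency in every smooth model.

\subsection{Gamma location model}\label{ss:gamma}

Let $g(r)=\exp(-r^{-\alpha})$ with $\alpha>0$. Then $r_n\sim n^{-1/(2+\alpha)}$, and the rate of Proposition~\ref{p:rate} is attained in a standard family. Take the location family of the density proportional to $x^{a-1}e^{-x}$, $x>0$, with $2<a<2+\alpha$, and the uniform prior on $[0,1]$. The Fisher information is finite because $a>2$.

Apply Lemma~\ref{l:loc} of the supplement with $s=\eta n^{-1/(2+\alpha)}$. The first term of its bound tends to zero because $ns^a\to\infty$. The second equals
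\[
3\exp\Bigl\{n^{\alpha/(2+\alpha)}\bigl(49I\eta^2-\tfrac12(4^{-\alpha}-5^{-\alpha})\eta^{-\alpha}\bigr)\Bigr\},
\]
which tends to zero for small $\eta>0$. Thus, for every $\vt_0\in(0,1)$, with high probability
\[
\eta\,n^{-1/(2+\alpha)}\le\vt_0-\hat\theta_n\le C\,n^{-1/(2+\alpha)} .
\]

\subsection{Exponential--Gamma model}\label{ss:exp}

This model is used in the simulations of \citet{RLM25}. The squared Hellinger and $2$-Wasserstein losses are $\ell_H(t,\vt)=1-2(t\vt)^{1/2}/(t+\vt)$ and $\ell_{W_2}(t,\vt)=2(1/t-1/\vt)^2$. They are functions of the distance in the coordinates $\log\vt$ and $1/\vt$, respectively.

Transform the squared error and these two losses by the increasing map $x\mapsto e^{-1/x}$. In the appropriate coordinate, Theorem~\ref{t:limit} applies with $\alpha=2$. Using $\mathrm{KL}(P_{\vt_0}\mid P_\vt)=\vt/\vt_0-1-\log(\vt/\vt_0)$ and the delta method, we obtain the following limits. The values of $\beta$, $I$ and $T$ refer to the stated coordinate.
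\[
\begin{array}{l|cccc|c}
\text{loss}&\text{coordinate}&\beta&I&T&\text{limit of }n^{1/2}(\hat\theta_n-\vt_0)\\\hline
\exp\{-(t-\vt)^{-2}\}&\vt&1&\vt_0^{-2}&-2\vt_0^{-3}&\mathcal N(\sqrt2/3,\ \vt_0^2)\\
\exp(-1/\ell_H)&\log\vt&8&1&1&\mathcal N(-2\vt_0/3,\ \vt_0^2)\\
\exp(-1/\ell_{W_2})&1/\vt&1/2&\vt_0^{2}&-4\vt_0^{3}&\mathcal N(-2\vt_0^2/3,\ \vt_0^2)
\end{array}
\]

\section{Discussion}\label{s:disc}

Under the BvM conditions alone, the power in \eqref{e:poly} can be replaced by any gauge of polynomial type and by no other gauge. Smoothness of the model moves the boundary to losses as flat as $\exp(-r^{-2})$, and further smoothness does not help, since the obstruction occurs in an exponential family with a conjugate prior.

Both characterizations concern whole classes of models, and a particular model may tolerate more. We have not determined the sharp condition for intermediate classes, such as models that are continuously differentiable in quadratic mean. The results of Section~\ref{s:smooth} use the reflection symmetries of Euclidean balls, so they do not cover flat functions of other norms or of general intrinsic distances. The form of Theorem~\ref{t:limit} for a multiple smallest eigenvalue also remains open.

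\clearpage
\appendix

\section{Technical results}

Multiplying a loss by a positive constant does not change its Bayes estimators. Whenever $g$-Bayes estimators are considered, we therefore assume $\sup g=1$. Then $\diff g$ is an atomless probability measure on $(0,\infty)$, and Fubini's theorem and Jensen's inequality give
\begin{equation}\label{e:balls}
R_n(t)=1-\int_0^\infty\Pi_n(B_s(t))\diff g(s),\qquad \int_0^rs^d\diff g(s)\ge G(r)^d .
\end{equation}

The first lemma follows the testing argument of \citet[Chapter~10]{vdV98}.

\begin{lemma}[Posterior tails]\label{l:tail}
Let Assumption~\ref{a:bvm} hold, let $\delta>0$ be small, and write $h=n^{1/2}(\vt-\vt_0)$.
\begin{enumerate}[label=(\roman*)]
\item If $w\ge0$ is $\Pi$-integrable, then $\int_{\norm{\vt-\vt_0}>\delta}w\diff\Pi_n=o_P(n^{-m})$ for every $m$.
\item For all $b\ge0$ and $\eta>0$,
$\lim_{M\to\infty}\limsup_n\Prob\bigl(\int_{M\le\norm h\le\delta\sqrt n}\norm h^b\diff\Pi_n>\eta\bigr)=0$.
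\item If $u_n>0$, $u_n\to0$ and $nu_n^2\to\infty$, then for every $A>0$ there is $K\ge1$ such that $\Pi_n(\norm{\vt-\vt_0}>Ku_n)=o_P(e^{-Anu_n^2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\delta\le1$ such that $\pi$ is bounded on $B_\delta(\vt_0)$. Let $L_n(\vt)$ be the likelihood ratio of $\vt$ to $\vt_0$. For fixed $h$,
\[
\log L_n(\vt_0+n^{-1/2}h)=\ip h{I\Delta_n}-\tfrac12\ip h{Ih}+o_P(1)
\]
\citep[Theorem~7.2]{vdV98}. By Fubini's theorem, the set of $h\in B_1(0)$ at which the remainder is below $-1$ has volume $o_P(1)$. Hence $1/\int L_n\diff\Pi=O_P(n^{d/2})$.

Let $M_n\to\infty$ and take $\phi_n$ and $c$ from Theorem~\ref{t:bvm}. We have $\phi_n=o_P(1)$ and $\E[(1-\phi_n)L_n(\vt)]\le\E_{P_\vt^n}(1-\phi_n)$. So Markov's inequality gives, for nonrandom $w_n\ge0$,
\[
\int_{\norm h\ge M_n}w_n\diff\Pi_n=O_P\Bigl(n^{d/2}\int_{\norm h\ge M_n}w_n\,e^{-c\min(\norm h^2,n)}\diff\Pi\Bigr).
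\]
For (i), take $M_n=\delta\sqrt n$; the bound is $O_P(n^{d/2}e^{-c\delta^2n})$. The integral in (ii), with $M=M_n$, is $O_P(\int_{\norm h\ge M_n}\norm h^be^{-c\norm h^2}\diff h)=o_P(1)$. As $M_n\to\infty$ is arbitrary, (ii) follows. For (iii), take $M_n=\sqrt n\,u_n$. The bound is $O_P(e^{-cK^2nu_n^2/2}+n^{d/2}e^{-c\delta^2n})$, and it suffices to choose $cK^2>2A$.
\end{proof}

\begin{lemma}[One-sided location families]\label{l:loc}
Let $f$ be a probability density with finite variance and distribution function $F$. Suppose that $f$ is positive exactly on $(0,\infty)$, that $e^xf(x)$ is nondecreasing, and that $\sqrt f$ is locally absolutely continuous on $\R$ with $I=4\int((\sqrt f)')^2<\infty$. The model $p_\vt=f(\cdot-\vt)$, $\vt\in[0,1]$, with the uniform prior satisfies Assumption~\ref{a:bvm} at each $\vt_0\in(0,1)$. For every gauge $g$ and $0<s\le\min(\vt_0/7,1-\vt_0)$, every $g$-Bayes estimator satisfies
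\[
\Prob(\hat\theta_n\ge\vt_0-s)\le e^{-nF(s)}+3e^{49Ins^2}\Bigl(\frac{g(4s)}{g(5s)}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Since $(\sqrt f)'\in L^2$, the translates of $\sqrt f$ are differentiable in $L^2$, and the Fisher information is $I>0$. The sample mean provides the tests. This gives Assumption~\ref{a:bvm}.

Put $\xi_i=X_i-\vt_0$. The posterior density of $u=\vt_0-\vt$ is proportional to $L(u)=\prod_if(\xi_i+u)/f(\xi_i)$ on $[\vt_0-1,\vt_0]\supseteq[-s,7s]$. Outside an event of probability at most $e^{-nF(s)}$ we have $\min_i\xi_i\le s$, and then $L(u)=0$ for $u<-s$.

Compare any $t\ge\vt_0-s$ with $t'=\vt_0-3s$. For $u\in[-s,7s]$ the loss at $t'$ is at most $g(4s)$. For $u\in[6s,7s]$ the loss at $t$ is at least $g(5s)$. For $u>7s$ the loss at $t$ is at least the loss at $t'$. Thus $R_n(t)\le R_n(t')$ forces $g(5s)\int_{6s}^{7s}L\le g(4s)\int_{-s}^{7s}L$. By the Cauchy--Schwarz inequality, this implies
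\[
AB\ge\frac{g(5s)}{g(4s)},\qquad\text{where } A=\frac1s\int_{-s}^{7s}L(u)\diff u,\quad B=\frac1s\int_{6s}^{7s}\frac{\diff u}{L(u)}.
\]
Clearly $\E A\le8$. For $0\le u\le1$ and $f_u=f(\cdot+u)$ we have $f\le ef_u$. With integrals taken over $\{f_u>0\}$,
\[
\int\frac{f^2}{f_u}=1+\int(\sqrt f-\sqrt{f_u})^2\bigl(1+\sqrt{f/f_u}\bigr)^2\le1+(1+\sqrt e)^2\,\frac{Iu^2}4\le1+2Iu^2 .
\]
Hence $\E B\le e^{98Ins^2}$ and $\E\sqrt{AB}\le3e^{49Ins^2}$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}[Posterior expansion]\label{l:exp}
Let Assumption~\ref{a:smooth} hold, let $u_n>0$ satisfy $u_n\to0$ and $nu_n^2\to\infty$, and let $f_n$ be the posterior density of $\vt-\tilde\theta_n$. Then $\log f_n(0)=\frac d2\log n+O_P(1)$ and
\[
\log f_n(x)=\log f_n(0)-n\bigl\{\tfrac12\ip x{Ix}+\tfrac16T[x,x,x]+W_n(x)\bigr\},
\]
where $W_n(0)=0$ and, for each $K$, the Lipschitz constant of $W_n$ on $B_{Ku_n}(0)$ is $o_P(u_n^2)$.
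\end{lemma}

\begin{proof}
Let $V_n(\vt)=-n^{-1}\sum_i\log p_\vt(X_i)$. With high probability $\nabla V_n(\tilde\theta_n)=0$. Also $\nabla^2V_n(\tilde\theta_n)=I+O_P(n^{-1/2})$. By the uniform law of large numbers, $\nabla^3V_n=T+o_P(1)$ uniformly on $B_{Ku_n}(\tilde\theta_n)$. Taylor's formula gives
\[
\nabla V_n(\tilde\theta_n+x)=Ix+\tfrac12T[x,x,\cdot]+o_P(u_n^2)
\]
uniformly for $\norm x\le Ku_n$. The term $n^{-1}\log\pi$ has Lipschitz constant $O(1/n)=o(u_n^2)$. This proves the expansion.

On $B_{n^{-1/2}}(0)$, the second-order Taylor formula shows that $\log f_n-\log f_n(0)=O_P(1)$ uniformly. By Theorem~\ref{t:bvm}, the logarithm of the $f_n$-mass of this ball is $O_P(1)$. The claim about $f_n(0)$ follows.
\end{proof}

The last lemma is a quantitative form of the moving plane method. That method was used by \citet{OH12} to locate extreme points of potentials with radial kernels.

\begin{lemma}[Reflection]\label{l:refl}
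Let $g$ be a gauge, $f$ a probability density on $\R^d$, and $R(t)=\int g(\norm{x-t})f(x)\diff x$. Fix $t\in\R^d$, a unit vector $e$ and $\tau,\mu,\xi>0$. Put
\[
z=t-\tau e,\qquad y(x)=\ip{x-z}e,\qquad \sigma x=x-2y(x)e .
\]
Let $\mathcal B$ be a Borel set with $\sigma\mathcal B=\mathcal B$, such that $f(\sigma x)\ge\exp\{\mu y(x)\}f(x)$ for all $x\in\mathcal B$ with $y(x)>0$. Let $\mathcal C\subseteq\mathcal B$ be a Borel set on which $\ip{x-t}e\ge\xi\norm{x-t}$. Then
\begin{multline}\label{e:refl}
R(t)-R(\sigma t)\ge\mu\tau\int_{\mathcal C}\bigl\{g(\norm{x-t}+2\xi\tau)-g(\norm{x-t})\bigr\}f(x)\diff x\\
-\int_{\mathcal B^c}g(\norm{x-\sigma t})f(x)\diff x .
\end{multline}
\end{lemma}

\begin{proof}
The function $D(x)=g(\norm{x-\sigma t})-g(\norm{x-t})$ is nonnegative on $\{y>0\}$, and $D(\sigma x)=-D(x)$. So the contribution of $\mathcal B$ to $R(t)-R(\sigma t)$ is
\[
\int_{\mathcal B\cap\{y>0\}}D(x)\{f(\sigma x)-f(x)\}\diff x\ge\mu\int_{\mathcal C}D(x)y(x)f(x)\diff x .
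\]
On $\mathcal C$ we have $y(x)\ge\tau$. Projecting $x-\sigma t=x-t+2\tau e$ on the direction of $x-t$ gives $\norm{x-\sigma t}\ge\norm{x-t}+2\xi\tau$ there. On $\mathcal B^c$ we discard the nonnegative loss at $t$.
\end{proof}

\section{Proofs}

\subsection{Proofs for Section~\ref{s:frame}}

\begin{proof}[Proof of Proposition~\ref{p:rate}]
Write $r=r_n$. By Lemma~\ref{l:tail}(iii), choose $K$ with $q_n:=\Pi_n(B_{Kr}(\vt_0)^c)=o_P(e^{-dnr^2})$. Let $\norm{t-\vt_0}>(2K+2)r$ and $t'\in B_{2r}(\vt_0)$; this ball lies in $\Theta$ for large $n$. For $s\le(K+2)r$ we have $\Pi_n(B_s(t))\le q_n$. For larger $s$ we have $\Pi_n(B_s(t'))\ge1-q_n$. By \eqref{e:balls},
\[
R_n(t)-R_n(t')\ge\int_0^r\Pi_n(B_s(t'))\diff g(s)-q_n .
\]
Average over $t'$ uniform in $B_{2r}(\vt_0)$. For $s\le r\le1/2$, the average of $\Pi_n(B_s(t'))$ is at least $(s/2r)^d\,\Pi_n(B_r(\vt_0))\ge s^d\,\Pi_n(B_r(\vt_0))$. With \eqref{e:balls} and \eqref{e:G}, this gives
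\[
R_n(t)-\inf R_n\ge\Pi_n(B_r(\vt_0))\,e^{-dnr^2}-q_n .
\]
The right side does not depend on $t$. It is positive with high probability, because $nr^2\to\infty$ implies $\Pi_n(B_r(\vt_0))=1-o_P(1)$.
\end{proof}

\subsection{Proofs for Section~\ref{s:bvm}}

\begin{proof}[Proof of Theorem~\ref{t:suff}]
We may shrink $\delta$. Put $\varepsilon=n^{-1/2}$, $\hat t_n=(\hat\theta_n-\vt_0)/\varepsilon$ and
\[
\ell_n(t,h)=\frac{\ell(\vt_0+\varepsilon t,\vt_0+\varepsilon h)}{g(\varepsilon)},\qquad Z_n(t)=\frac{R_n(\vt_0+\varepsilon t)}{g(\varepsilon)} .
\]

(i) By \eqref{e:potter}, $g(\varepsilon)\gtrsim\varepsilon^b$. So \eqref{e:int} and Lemma~\ref{l:tail}(i) show that the region $\norm h>\delta/\varepsilon$ contributes $o_P(1)$ to $Z_n(t)$, uniformly in $\norm t\le\delta/\varepsilon$. Again by \eqref{e:potter},
\begin{equation}\label{e:env}
\ell_n(t,h)\lesssim1+\norm{t-h}^b\qquad\text{for }\norm t,\norm h\le\delta/\varepsilon .
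\end{equation}
Lemma~\ref{l:tail}(ii) now gives $Z_n(0)=O_P(1)$. For fixed $M\ge1$ and large $n$, the lower bound in \eqref{e:potter} gives
\[
\inf_{2M\le\norm t\le\delta/\varepsilon}Z_n(t)\ge c_1C^{-1}M^a\,\Pi_n(\norm h\le M).
\]
Since $Z_n(\hat t_n)\le Z_n(0)$ and $\hat\theta_n$ is consistent, $\limsup_n\Prob(\norm{\hat t_n}\ge2M)\to0$ as $M\to\infty$.

(ii) Near $\vt_0$, $\rho(t,\vt)$ is comparable to $\norm{t-\vt}$. As $g$ is doubling, part~(i) applies and $\hat t_n=O_P(1)$. It suffices to prove the claim along a further subsequence of any given subsequence. By Helly's theorem we may thus assume that $g_n(u)=g(\varepsilon u)/g(\varepsilon)$ converges to a right-continuous nondecreasing function $g_\infty$ at its continuity points in $(0,\infty)$. By \eqref{e:potter}, $g_\infty$ is unbounded and grows at most polynomially. For $Y\sim\mathcal N_d(0,I^{-1})$, define the continuous function
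\[
\Psi(x)=\E\,g_\infty(N(x-Y))=g_\infty(0)+\int_{(0,\infty)}\Prob(N(x-Y)\ge u)\diff g_\infty(u).
\]
For $u>0$, the function $x\mapsto\Prob(N(x-Y)<u)$ is even, and it is log-concave as a convolution of log-concave functions. Its maximizers therefore form a convex set containing $0$. The function is also real analytic, positive and vanishing at infinity, so it is constant on no segment. Hence $0$ is its only maximizer. Since $\diff g_\infty\neq0$ on $(0,\infty)$, we get $\Psi(x)>\Psi(0)$ for $x\ne0$.

Fix $M'\ge M\ge1$. There are $\eta_n\to0$ such that, for $\norm t,\norm h\le M'$, the value $\ell_n(t,h)$ lies between the two numbers $g_n((1\pm\eta_n)N(t-h))$. These converge boundedly to $g_\infty(N(t-h))$ for almost every value of $t-h$. Therefore
\[
\sup_{\norm t\le M}\int_{\norm h\le M'}\abs{\ell_n(t,h)-g_\infty(N(t-h))}\diff h\to0 .
\]
On $\{\norm h\le M'\}$, Theorem~\ref{t:bvm} lets us replace the posterior by $\mathcal N_d(\Delta_n,I^{-1})$, which has a bounded density. The region $\norm h>M'$ is negligible as $M'\to\infty$, by \eqref{e:env}, Lemma~\ref{l:tail} and the tightness of $\Delta_n$. Thus
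\[
\sup_{\norm t\le M}\abs{Z_n(t)-\Psi(t-\Delta_n)}=o_P(1)\qquad\text{for each }M.
\]
Both $\hat t_n$ and $\Delta_n$ are tight, so $Z_n(\hat t_n)\le Z_n(\Delta_n)$ gives $\Psi(\hat t_n-\Delta_n)\le\Psi(0)+o_P(1)$. It follows that $\hat t_n-\Delta_n=o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nec} when $g$ is not doubling]
Since $(5/4)^4>2$, the ratio $g(5s)/g(4s)$ is unbounded as $s\to0$. Put $s_0=1$, and for $k\ge1$ choose $s_k\in(0,1/k]$ with $g(5s_k)\ge\exp(9^k)g(4s_k)$. Define
\[
\psi(x)=\sum_{k\ge0}2^{-k}s_k^{1/2}\min(x_+/s_k,1),\qquad f(x)=c\,e^{-x}\psi(x)^2,
\]
where $c$ is a normalizing constant. The function $\psi$ is nondecreasing, bounded by $2$ and positive exactly on $(0,\infty)$. Also $\norm{\psi'}_{L^2}\le\sum_k2^{-k}=2$. So $f$ satisfies the hypotheses of Lemma~\ref{l:loc}.

Keeping only the $k$th term of $\psi$ gives $F(s_k)\gtrsim4^{-k}s_k^2$. Let $n_k=\lceil8^k/s_k^2\rceil$. Then $n_kF(s_k)\to\infty$ and $8^k\le n_ks_k^2\le2\cdot8^k$. For every $\vt_0\in(0,1)$, Lemma~\ref{l:loc} yields
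\[
\Prob(\hat\theta_{n_k}\ge\vt_0-s_k)\le o(1)+3\exp\bigl(98I\,8^k-9^k/2\bigr)\to0 .
\]
Finally, $n_k^{1/2}s_k\ge8^{k/2}\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nec} when $g$ is doubling but not reverse doubling]
We add narrow likelihood spikes to the normal location model. Such spikes are a classical source of counterexamples for maximum likelihood \citep{Bah58}. Here they must carry a controlled posterior mass while leaving the Fisher information unchanged.

\emph{Step 1: the model.} Put $M_k=\exp(2k^6)$ and $n_0=1$. For $k\ge1$ choose integers $n_k\ge(2k)^6n_{k-1}$ and $N_k\ge1$ such that $\varepsilon_k=n_k^{-1/2}$ satisfies
\begin{equation}\label{e:flat}
g(2M_k\varepsilon_k)\le(1+M_k^{-1})\,g(\varepsilon_k/M_k),\qquad g(\varepsilon_k/N_k)\le g(\varepsilon_k)/2 .
\end{equation}
This is possible. As $g$ is not reverse doubling, there are arbitrarily small $r$ with $g(4M_k^2r)\le(1+M_k^{-1})g(r)$, and we take $\varepsilon_k\in[M_kr,2M_kr]$. The second condition holds for large $N_k$ by continuity at zero.

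For $m\in\mathbb Z$ and $0\le i<N_k$, call $\varepsilon_k\bigl(mk^3+[i/N_k,(i+1)/N_k)\bigr)$ a \emph{cell of level $k$ with label $i$}. Let $S_k$ be the union of the cells of level $k$. Define probability densities on $[0,1]$ by $q_{k,\vt}=1$ for $\vt\notin S_k$, and
\[
q_{k,\vt}(u)=1-\frac1{n_k}+\frac{N_k}k\,\ind\Bigl(\frac i{N_k}\le\frac{n_ku}k<\frac{i+1}{N_k}\Bigr)
\]
if $\vt$ lies in a cell of level $k$ with label $i$. One observation is a sequence $(Y,U_1,U_2,\dots)$ of independent variables, where $Y\sim\mathcal N(\vt,1)$ and $U_k$ has density $q_{k,\vt}$. We have
\begin{equation}\label{e:hell}
\int(\sqrt{q_{k,\vt}}-1)^2\le\int\abs{q_{k,\vt}-1}\le2/n_k .
\end{equation}
By Kakutani's theorem on product measures, all $P_\vt$ are equivalent, and their likelihood ratios are the corresponding infinite products.

\emph{Step 2: the BvM conditions.} The set of points of $[0,1]$ within distance $k\varepsilon_k$ of $S_k$ has measure $O(k^{-2})$. By the Borel--Cantelli lemma, almost every $\vt_0\in(0,1)$ is an endpoint of no cell and satisfies
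\begin{equation}\label{e:good}
\operatorname{dist}(\vt_0,S_k)>k\varepsilon_k\qquad\text{for all }k\ge k_0=k_0(\vt_0).
\end{equation}
Fix such a $\vt_0$. Given $\vt$, let $k$ be the first index, if any, with $q_{k,\vt}\ne q_{k,\vt_0}$. Each map $\vt\mapsto q_{j,\vt}$ is constant near $\vt_0$, so $k\to\infty$ as $\vt\to\vt_0$. Once $k\ge k_0$, we have $\vt\in S_k$, and hence $\abs{\vt-\vt_0}>k\varepsilon_k$. By \eqref{e:hell} and subadditivity, the squared Hellinger distance between the laws of $(U_j)_j$ under $\vt$ and $\vt_0$ is at most
\[
\sum_{j\ge k}2/n_j\le4\varepsilon_k^2\le4k^{-2}\abs{\vt-\vt_0}^2=o(\abs{\vt-\vt_0}^2).
\]
So the model is differentiable in quadratic mean at $\vt_0$, with score $Y-\vt_0$ and information $1$. The mean of the $Y$-observations provides the tests.

\emph{Step 3: the posterior.} Let $k$ be large, and write $n=n_k$, $\varepsilon=\varepsilon_k$ and $M=M_k$. The posterior density of $h=(\vt-\vt_0)/\varepsilon$ is proportional to
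\[
L(h)=e^{h\Delta-h^2/2}\prod_{j\ge1}L_j(h).
\]
Here $\Delta\sim\mathcal N(0,1)$, and $L_j$ is the likelihood ratio of the $n$ copies of $U_j$. The product is independent of $\Delta$ and has mean one. Conditioning on $\Delta$ shows that
\begin{equation}\label{e:mom}
\int(1+\abs h^{b+1})L(h)\diff h=O_P(1),
\end{equation}
where $b$ is the exponent in the upper bound of \eqref{e:potter}.

Let $E_k$ be the event that some copy of $U_k$ is below $k/n_k$ and that, for each $j>k$, no copy of $U_j$ is below $j/n_j$. Then $\Prob(E_k^c)\le e^{-k}+\sum_{j>k}jn_k/n_j\to0$. On $E_k$, the following hold for $\abs h\le k^3+1$.
\begin{itemize}
\item For $j<k$ we have $L_j(h)=1$. For $j<k_0$ this follows from local constancy. For $k_0\le j<k$ it follows from \eqref{e:good} and $(k^3+1)\varepsilon_k\le\varepsilon_{k-1}$.
\item For $j>k$ we have $(1-1/n_j)^n\le L_j(h)\le1$. Hence $1/2\le\prod_{j>k}L_j(h)\le1$.
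\item We have $L_k(h)=1$ for $\abs h\le k$, by \eqref{e:good}. For at least one label, $L_k\ge(N_k/k)(1-1/n)^{n-1}\ge N_k/(ek)$ on all cells of level $k$ with that label.
\end{itemize}
In the coordinate $h$, the interval $[0,k^3+1]$ contains a cell $Q$ of level $k$ with that label, and $Q$ has length $1/N_k$. Hence, with high probability, $L\le e^{\Delta^2/2}$ on $[-k,k]$ and
\begin{equation}\label{e:spike}
\int_QL(h)\diff h\ge\frac1{2ek}\exp\Bigl\{-(k^3+1)\abs\Delta-\frac{(k^3+1)^2}2\Bigr\}\ge e^{-k^6}=M^{-1/2}.
\end{equation}

\emph{Step 4: comparison of risks.} Put $\gamma(x)=g(\varepsilon\abs x)/g(\varepsilon)$ and take $t^*\in Q$, so that $\abs{t^*}\le M$. By \eqref{e:flat}, and by the upper bound in \eqref{e:potter} when $\abs h>M$,
\begin{align*}
\gamma(t-h)&\ge1-M^{-1}-\ind(\abs{t-h}<M^{-1}),\\
\gamma(t^*-h)&\le1+M^{-1}-\tfrac12\ind(h\in Q)+C'M^{-1}\abs h^{b+1},
\end{align*}
where $C'$ depends only on $g$. By \eqref{e:mom} and \eqref{e:spike}, uniformly in $\abs t\le k/2$,
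\[
\int\{\gamma(t-h)-\gamma(t^*-h)\}L(h)\diff h\ge\tfrac12M^{-1/2}-2M^{-1}e^{\Delta^2/2}-O_P(M^{-1}).
\]
The right side is positive with high probability, and then $n_k^{1/2}\abs{\hat\theta_{n_k}-\vt_0}>k/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:iff}]
The loss $g(\norm{t-\vt})$ is bounded, so it satisfies \eqref{e:int}, and its Bayes estimators are consistent by Proposition~\ref{p:rate}. Part~(i) thus follows from Theorems~\ref{t:suff}(ii) and~\ref{t:nec}.

In part~(ii), (b) implies (a) by Theorem~\ref{t:suff}(i). Assume (a). By part~(i), every gauge between $g_1$ and $g_2$ is of polynomial type; in particular $g_1$ is. Suppose that $g_2/g_1$ is unbounded. Choose $s_k\downarrow0$ with $g_2(s_k)/g_1(s_k)\to\infty$ and $g_2(s_{k+1})\le g_1(s_k/2)$. With $\chi(u)=\min\{1,(2u-1)_+\}$, put
\[
g(r)=\max\Bigl\{g_1(r),\ \sup_k\min\bigl(g_2(r),\,g_2(s_k)\chi(r/s_k)\bigr)\Bigr\}.
\]
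The $k$th function in the supremum is continuous, nondecreasing and at most $g_2(s_k)\to0$. So $g$ is a gauge between $g_1$ and $g_2$. But $g(s_k)=g_2(s_k)$ and $g(s_k/2)=g_1(s_k/2)\le g_1(s_k)$. Thus $g$ is not doubling, a contradiction.
\end{proof}

\subsection{Proofs for Section~\ref{s:smooth}}

\begin{proof}[Proof of Theorem~\ref{t:smooth}]
(i) Write $r=r_n$ and $t=\hat\theta_n-\tilde\theta_n$. By Proposition~\ref{p:rate}, with high probability $\norm t\le C_0r$ and $\norm{\tilde\theta_n-\vt_0}\le r$. Let $e$ be a unit eigenvector of $I$ with eigenvalue $\lambda$. It suffices to find $B$ such that $\ip te\le(B+1)r^2$ with high probability, since this can be applied to the vectors of an orthonormal eigenbasis and their negatives.

Suppose that $\ip te>(B+1)r^2$. We apply Lemma~\ref{l:refl} with $f=f_n$, $\tau=r^2$, $\xi=1/2$ and
\[
\mathcal B=B_{Kr}(z),\qquad \mathcal C=\bigl\{x\in B_r(t):\ip{x-t}e\ge\tfrac12\norm{x-t}\bigr\},
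\]
where $K\ge2$ is chosen below. All bounds that follow hold with high probability.

By Lemma~\ref{l:exp}, the function $\frac16T[x,x,x]+W_n(x)$ has Lipschitz constant at most $C_Kr^2$ on $\mathcal B$. Since $e$ is an eigenvector, $\ip x{Ix}-\ip{\sigma x}{I\sigma x}=4\lambda\ip ze\,y(x)$. Also $\ip ze>Br^2$. So for $x\in\mathcal B$ with $y(x)>0$,
\[
\log\frac{f_n(\sigma x)}{f_n(x)}\ge2nr^2(\lambda B-C_K)\,y(x).
\]
With $B=(C_K+1)/\lambda$ we may take $\mu=1$.

By Lemma~\ref{l:exp}, $f_n\ge\exp(-C_1nr^2)$ on $\mathcal C$, where $C_1$ does not depend on $K$ or $B$. For $s\le r$ we have $(s-\tau)_+\le s(1-\tau/r)$. Hence, by Fubini's theorem and \eqref{e:balls},
\[
\int_0^r\{g(u+\tau)-g(u)\}u^{d-1}\diff u\ge\frac1d\int_0^r\{s^d-(s-\tau)_+^d\}\diff g(s)\ge\frac\tau{dr}\,G(r)^d .
\]
Use polar coordinates around $t$, together with \eqref{e:G} and \eqref{e:rn}. The first term in \eqref{e:refl} is then at least
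\[
c_d\,r^3\exp\{-(C_1+d)nr^2\}\ge c_d\exp\{-(C_1+d+3)nr^2\},
\]
where $c_d>0$ depends only on $d$. The integral over $\mathcal B^c$ is at most $\Pi_n(\norm{\vt-\vt_0}>(K-C_0-2)r)$. By Lemma~\ref{l:tail}(iii), we can fix $K$ so that this is of smaller order, and this choice determines $B$. Then $\tilde\theta_n+\sigma t$ lies in $\Theta$ and has strictly smaller risk than $\hat\theta_n$, a contradiction.

(ii) \emph{Choice of scales.} Let $\varphi=\log(1/G)$ and take $u_k\to0$ with $u_k^2\varphi(u_k)\to\kappa(g)$. Let $s_k$ be the first of the numbers $u_k,2u_k,4u_k,\dots$ that satisfies
\begin{equation}\label{e:half}
\varphi(2s)\le\varphi(s)/2 .
\end{equation}
Until \eqref{e:half} holds, each doubling increases both $s\varphi(s)$ and $s^2\varphi(s)$. Now $u_k\varphi(u_k)\to\infty$, while $s\varphi(s)$ is bounded on $[\eta,2\eta]$ for each $\eta>0$. So $s_k$ exists for large $k$, $s_k\to0$, and $\liminf s_k^2\varphi(s_k)\ge\kappa(g)$. Write $s=s_k$ and $\varphi=\varphi(s_k)$, and put
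\[
n=n_k=\lfloor\vt_0^2\varphi/(20s^2)\rfloor .
\]
Since $s^2\varphi$ is bounded away from zero, we have $ns^3\to\infty$ and $n\lesssim\varphi^2$.

\emph{The derivative of the risk.} For the prior $\mathrm{Gamma}(a,b)$, the posterior density $f$ is proportional to $x^\nu e^{-\nu x/m}$ on $(0,\infty)$, where $\nu=a+n-1$ and $m=\nu/(b+\sum_iX_i)=\tilde\theta_n+O_P(1/n)$. By \eqref{e:balls},
\[
-R_n'(t)=\int_0^\infty\{f(t+r)-f(t-r)\}\diff g(r).
\]
For $r\ge t$ we have $f(t-r)=0$. For $0<r<t$,
\begin{equation}\label{e:ratio}
\log\frac{f(t+r)}{f(t-r)}=2\nu\Bigl(\operatorname{artanh}\frac rt-\frac rm\Bigr)\ge2\nu r\Bigl(\frac1t-\frac1m+\frac{r^2}{3t^3}\Bigr).
\end{equation}
Hence $R_n'<0$ on $(0,m]$. As $R_n<1$ and $R_n(t)\to1$ for $t\to\infty$, a minimizer exists.

Now let $m\le t\le m+s^2/(7m)$. The following bounds hold with high probability, uniformly in such $t$. We have $1/m-1/t\le s^2/(7m^3)$ and $t^3\le7m^3/6$. So for $r\ge s$ the right side of \eqref{e:ratio} is at least $2\nu s^3/(7m^3)\ge\log2$. Therefore
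\[
f(t+r)-f(t-r)\ge f(t+r)/2\qquad\text{for all }r\ge s.
\]
For $r\in[s,2s]$ we have $0\le t+r-m\le3s$. The inequality $\log(1+x)\ge x-x^2/2$ for $x\ge0$ then gives
\[
f(t+r)\ge f(m)\exp\{-9\nu s^2/(2m^2)\}\ge f(m)e^{-\varphi/4}.
\]
By \eqref{e:half} and $2s\le1$, we have $g(2s)-g(s)\ge G(2s)-G(s)\ge e^{-\varphi/2}/2$. Finally, on $[m-s,m+2s]$ we have $\abs{f'(x)}=\nu\abs{1/x-1/m}f(x)\le nf(m)$. So the radii $r<s$ contribute at most $2nf(m)G(s)$ in absolute value. Altogether,
\[
-R_n'(t)\ge f(m)\bigl(\tfrac14e^{-3\varphi/4}-2ne^{-\varphi}\bigr)>0,
\]
because $n\lesssim\varphi^2$ and $\varphi\to\infty$. Thus $\hat\theta_n\ge m+s^2/(7m)$ with high probability. Part~(ii) follows, since
\[
n^{1/2}\frac{s^2}{7m}=(1+o_P(1))\frac{(s^2\varphi)^{1/2}}{7\sqrt{20}}\qquad\text{and}\qquad7\sqrt{20}<32 .
\]

For the final assertions, note that $nr_n^4=r_n^2\log(1/G(r_n))$ by \eqref{e:G}. So $\limsup nr_n^4\le\kappa(g)$, and (i) gives both ``if'' statements. The model in (ii) satisfies Assumption~\ref{a:smooth} and $\tilde\theta_n$ is efficient, so (ii) gives both ``only if'' statements.
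\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:limit}]
We have $\frac r2\{g(r)-g(r/2)\}\le G(r)\le rg(r)$ and $g(r/2)=o(g(r))$. Hence $\log G(r)\sim-\beta r^{-\alpha}$ and $r_n\sim(\beta/n)^{1/(2+\alpha)}$. Write $s=s_n$, $a_n=ns^2$ and $t=\hat\theta_n-\tilde\theta_n$. By Theorem~\ref{t:smooth}(i), $\norm t\le Cs^2$ with high probability. Since $a_n$ grows like a power of $n$, every fixed power of $n$ equals $\exp\{o(a_n)\}$.

Put $v_j=\ip v{e_j}$. The vector $v$ is unchanged when a basis vector changes sign. It therefore suffices to show, for each $j$ and $\eta>0$, that $\ip t{e_j}<(v_j+2\eta)s^2$ with high probability. Suppose that this inequality fails. We apply Lemma~\ref{l:refl} with $f=f_n$, $e=e_j$, $\tau=\eta s^2$ and
\[
\mathcal B=z+s\bigl(B_\zeta(e_1)\cup B_\zeta(-e_1)\bigr),
\]
where $\zeta\in(0,1)$ is small. This set is invariant under $\sigma$. Also $\norm z=O(s^2)$ and $\ip z{e_j}\ge(v_j+\eta)s^2$.

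\emph{The density ratio.} For $x\in\mathcal B$ with $y=y(x)>0$, write $x=p+ye_j$, so that $\sigma x=p-ye_j$. By Lemma~\ref{l:exp}, uniformly in such $x$,
\[
\log\frac{f_n(\sigma x)}{f_n(x)}=2ny\Bigl\{\lambda_j\ip z{e_j}+\tfrac12T[p,p,e_j]+\tfrac16y^2T[e_j,e_j,e_j]+o_P(s^2)\Bigr\}.
\]
If $j=1$, then $p=O(\zeta s)$ and $y=s(1+O(\zeta))$. If $j\ge2$, then $p=\pm se_1+O(\zeta s)$ and $y\le\zeta s$. In both cases the two terms containing $T$ sum to $s^2(-\lambda_jv_j+O(\zeta))$. Fix $\zeta$ small enough. Then, with high probability, we may take $\mu=\lambda_j\eta\,a_n$.

\emph{The integral over $\mathcal B^c$.} Put
\[
J(w)=\frac{\lambda_1}\alpha\norm w^{-\alpha}+\frac12\ip w{Iw}.
\]
As $\lambda_1$ is simple, $J$ attains its minimum $J_*=\lambda_1(1/\alpha+1/2)$ exactly at $\pm e_1$. Write $x=z+sw$ and note that $\beta s^{-\alpha}=\lambda_1a_n/\alpha$. For fixed $K$, Lemma~\ref{l:exp} gives
\[
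g(\norm{x-\sigma t})f_n(x)=\exp\{-a_n(J(w)+o_P(1))\}
\]
uniformly in $1/K\le\norm w\le K$. The region $\norm w<1/K$ contributes at most $g(2s/K)$. The region $\norm w>K$ is controlled by Lemma~\ref{l:tail}(iii). For large $K$, both contributions are $o_P(\exp\{-a_n(J_*+1)\})$. So there is $c_\zeta>0$ such that the integral over $\mathcal B^c$ in \eqref{e:refl} is at most $\exp\{-a_n(J_*+c_\zeta)\}$ with high probability.

\emph{The integral over $\mathcal C$.} For small $\xi\in(0,\zeta/4]$, let
\[
\mathcal C=\bigl\{t+u\omega:\ (1-\xi)s\le u\le s,\ \norm\omega=1,\ \norm{\omega-e_1}\le2\xi,\ \ip\omega{e_j}\ge\xi\bigr\}.
\]
The set of these directions $\omega$ has positive surface measure (counting measure if $d=1$), and $\mathcal C\subseteq\mathcal B$ for large $n$. By Lemma~\ref{l:exp}, $f_n\ge\exp\{-a_n(\lambda_1/2+O(\xi)+o_P(1))\}$ on $\mathcal C$. With $h=2\xi\tau=o(s)$, for large $n$,
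\[
\int_{(1-\xi)s}^s\{g(u+h)-g(u)\}\diff u\ge h\{g(s)-g((1-\xi)s+h)\}\ge\tfrac12hg(s).
\]
Moreover $g(s)=\exp\{-a_n(\lambda_1/\alpha+o(1))\}$. So the first term in \eqref{e:refl} is at least $\exp\{-a_n(J_*+O(\xi)+o_P(1))\}$.

Choose $\xi$ so small that the term $O(\xi)$ is below $c_\zeta/2$. With high probability the right side of \eqref{e:refl} is then positive, which contradicts the optimality of $\hat\theta_n$. This proves the expansion. The three cases follow from $n^{1/2}(\tilde\theta_n-\vt_0)\stackrel{D}{\to}\mathcal N_d(0,I^{-1})$.
\end{proof}

\end{document}
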